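# A SHORT PROOF OF THE CONVERGENCE THEOREMS FOR BAYESIAN AND MAXIMUM ENTROPY RECONSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorems of Gamboa and Gassiat (1997) on the reconstruction of a positive measure from finitely many moments. Under their assumptions on the prior and the constraint, every accumulation point of the maximum entropy on the mean (MEM) estimator minimizes an explicit convex functional. If the constraint set has an interior point, the same holds for the Bayesian estimator, so the two estimators have a common limit when the minimizer is unique. Singular limits are allowed. The moment functions may be continuous, or bounded and almost surely continuous subject to one condition at their discontinuities. Examples show that these provisos cannot be omitted. The proof rests on one Lagrange multiplier and one entropy inequality.

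*AMS subject classifications.* 62F15, 60F10, 94A17.
*Key words and phrases.* Moment problems, maximum entropy on the mean, Kullback information, Bayesian statistics.

## 1. Introduction.

### 1.1. *The inverse problem and the two estimators.*

An unknown positive measure $\mu$ on a compact space $U$ is to be recovered from the information

$$\Phi\mu:=\int_U\phi\,d\mu\in\mathscr C,$$

where $\phi=(1,\phi_2,\dots,\phi_k)$ is known and $\mathscr C\subset\mathbb R^k$ is convex and compact. Fix points $x_i\in U$ such that $P_n:=n^{-1}\sum_{i\le n}\delta_{x_i}$ converges weakly to a probability $P$. Give the weights of

$$\nu_n:=\frac1n\sum_{i=1}^nZ_i\delta_{x_i}$$

a prior $F^{\otimes n}$ on $\mathbb R_+^n$. Call a law $R$ on $\mathbb R_+^n$ *admissible* if the $Z_i$ are $R$-integrable and $\mu_R:=E_R\nu_n$ satisfies $\Phi\mu_R\in\mathscr C$. Let $P_n^{\rm MEM}$ be the admissible law that minimizes the Kullback information $K(R,F^{\otimes n})$, and let $\mathscr E_n:=\{\Phi\nu_n\in\mathscr C\}$. The two estimators are

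$$\hat\nu_n^{\rm MEM}:=E_{P_n^{\rm MEM}}\,\nu_n,\qquad \hat\nu_n^{\rm bay}:=E_{F^{\otimes n}}[\nu_n\mid\mathscr E_n].$$

The main results of Gamboa and Gassiat (1997), hereafter [GG], are their Theorems 2.1–2.3. Under the assumptions of Section 2.1 below, they say the following.

1. The accumulation points of $\hat\nu_n^{\rm MEM}$ have an explicit density, plus possibly a singular part.
2. They minimize a convex functional $J_F$ under the moment constraint.
3. If $\mathscr C$ has an interior point and the singular part is uniquely determined, $\hat\nu_n^{\rm bay}$ and $\hat\nu_n^{\rm MEM}$ have the same limit.

We prove all three. The statements printed in [GG] need small corrections, concerning discontinuous $\phi$, the interior of $\mathscr C$ and the description of the singular part. Section 2 gives a counterexample for each. We do not discuss the existence criteria or the large deviations principles of [GG].

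### 1.2. *The method and earlier work.*

In [GG], the MEM estimator is handled through the convergence of subdifferentials of discretized dual functions, a truncation of $F$, and earlier theorems for the truncated problem. The Bayesian estimator requires a separate, infinite-dimensional large deviations principle. This is obtained from a variant of a theorem of Baldi (1988) and the duality theory of Rockafellar (1971).

Csiszár, Gamboa and Gassiat (1999) extend the results to dependent priors, again by convex analysis and large deviations. Najim (2002) proves the large deviations principle without steepness. Léonard (2010) obtains conditional laws of large numbers with singular components from large deviations and Orlicz space duality. Gozlan (2005), whose work is the closest in spirit to ours, treats thin constraints with transportation inequalities. Loubes and Rochet (2009) study the MEM estimator by M-estimation, under assumptions that exclude singular parts.

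Here a single lemma treats both estimators. Let $\kappa$ be the optimal value of the limiting problem. Lemma 3.2 identifies the accumulation points of $\mu_{R_n}$ for *any* admissible laws $R_n$ with $K(R_n,F^{\otimes n})\le n\kappa+o(n)$. It does so by differentiating an entropy inequality. The MEM law and the posterior both meet this bound, by comparison with product laws whose means are given by a continuous function. We never solve the discretized dual problem, approximate a singular measure, or invoke a large deviations principle.

The ingredients are classical, and only their arrangement is claimed as new. Treating a law conditioned on a convex constraint as a near-minimizer of Kullback information is the idea of Csiszár (1984). Inequality (3.1) is the easy half of the variational formula of Donsker and Varadhan (1975). Step 2 in Section 3.6 is the usual change of measure bound. The multiplier comes from the perturbation method of Rockafellar (1970). For entropy functionals, this duality and identities like (3.6) are developed by Borwein and Lewis (1993) and Csiszár and Matúš (2012).

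Section 2 contains the statements and the examples. The proofs, which do not use the examples, are in Section 3.

## 2. Convergence of the MEM and Bayesian estimators.

### 2.1. *Notation and assumptions.*

The space $U$ is compact metric and $P$ has support $U$. The function $\phi$ is Borel, bounded and $P$-a.s. continuous. The support of $F$ has convex hull $\mathbb R_+$. The finite positive measures on $U$ form the space $\mathscr M_+(U)$, with the weak topology. Put

$$\mathscr S(\mathscr C):=\{\mu\in\mathscr M_+(U):\Phi\mu\in\mathscr C\},\qquad s(v):=\min_{y\in\mathscr C}\langle v,y\rangle,$$

$$\psi(t):=\log\int e^{tz}\,dF(z),\qquad \gamma(m):=\sup_{t\in\mathbb R}\,(tm-\psi(t)),$$

$$\Gamma(g):=\int\gamma(g)\,dP,\qquad H(v):=\int\psi(\langle v,\phi\rangle)\,dP-s(v).$$

The first three assumptions are those of [GG].

ASSUMPTION (H1). $\{\psi<\infty\}=(-\infty,\alpha)$ for some $\alpha\in(0,\infty]$.

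ASSUMPTION (H2). If $\langle v,\phi\rangle=0$ $P$-a.s., then $v=0$.

ASSUMPTION (H3). $gP\in\mathscr S(\mathscr C)$ for some $g\in L^1(P)$ with $g>0$ $P$-a.s.

The fourth **holds automatically if $\phi$ is continuous or if $\alpha=\infty$**.

ASSUMPTION (H4). If $v$ minimizes $H$, each discontinuity point of $\phi$ has a neighborhood on which $\sup\langle v,\phi\rangle<\alpha$.

For $\mu\in\mathscr M_+(U)$ with Lebesgue decomposition $gP+\sigma$, set

$$J_F(\mu):=\Gamma(g)+\alpha\,\sigma(U),\qquad\text{with }\infty\cdot0=0.$$

### 2.2. *The convergence theorem for $\hat\nu_n^{\rm MEM}$.*

THEOREM 2.1. *Assume (H1)–(H4). Then $H$ has a unique minimizer $v^*$. The function $u:=\langle v^*,\phi\rangle$ is at most $\alpha$, and $\Omega:=\{u=\alpha\}$ is $P$-null. Put $f^*:=\psi'(u)$ off $\Omega$. Let $\mathscr S^*$ be the set of $\mu\in\mathscr S(\mathscr C)$ such that*

$$\mu=f^*P+\sigma\ \text{ with }\sigma\ge0\text{ concentrated on }\Omega,\qquad \langle v^*,\Phi\mu\rangle=s(v^*).$$

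*Then $\hat\nu_n^{\rm MEM}$ is well defined for large $n$, the sequence is relatively compact, and its accumulation points lie in $\mathscr S^*$.*

THEOREM 2.2. *Assume (H1)–(H4). Then*

$$-H(v^*)=\inf\{\Gamma(f):f\in C(U),\ fP\in\mathscr S(\mathscr C)\}=\min_{\mathscr S(\mathscr C)}J_F.$$

*The set of minimizers of $J_F$ on $\mathscr S(\mathscr C)$ is $\mathscr S^*$. In particular, it contains every accumulation point of $\hat\nu_n^{\rm MEM}$.*

The number $-H(v^*)$ is denoted by $h^*_{\mathscr C}(0)$ in [GG]. The singular parts above belong to the set

$$\mathscr R:=\{\sigma\in\mathscr M_+(U):f^*P+\sigma\in\mathscr S(\mathscr C)\},$$

which is denoted there by $\mathscr R_{v^*_{\mathscr C}}$.

REMARK. Theorem 2.1 of [GG] adds that every element of $\mathscr R$ is concentrated on $\Omega$. This holds for the elements of least mass, and so for all elements when $\mathscr C$ fixes the total mass, for instance when $\mathscr C$ is a point. Indeed, let $f^*P+\sigma_0\in\mathscr S^*$, and let $\sigma\in\mathscr R$ satisfy $0<\sigma(U)\le\sigma_0(U)$. Then $\alpha<\infty$ and

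$$\int u\,d\sigma\ge\int u\,d\sigma_0=\alpha\sigma_0(U)\ge\alpha\sigma(U),$$

so $u=\alpha$ $\sigma$-a.e. The unrestricted assertion is false. For $k=1$, $F$ standard exponential and $\mathscr C=[1,2]$, we have $f^*=1$ and $\Omega=\varnothing$, while $\mathscr R$ contains every probability measure.

### 2.3. *The convergence theorem for $\hat\nu_n^{\rm bay}$.*

THEOREM 2.3. *Assume (H1)–(H4) and $\operatorname{int}\mathscr C\ne\varnothing$. Then $\hat\nu_n^{\rm bay}$ is well defined for large $n$, the sequence is relatively compact, and its accumulation points lie in $\mathscr S^*$. If $\mathscr R$ has at most one element, or more generally if $\mathscr S^*$ is a singleton, then $\hat\nu_n^{\rm bay}$ and $\hat\nu_n^{\rm MEM}$ converge weakly to the same limit.*

The interior of $\mathscr C$ is not mentioned in Theorem 2.3 of [GG], but it is used in Step 1 of their proof. Without an interior point, $\mathscr E_n$ can be a null event.

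### 2.4. *The role of the assumptions.*

The statements in [GG] ask only that $\phi$ be a.s. continuous. The examples below satisfy (H1)–(H3). They show that none of (H4), the boundedness of $\phi$ and the condition $\operatorname{int}\mathscr C\neq\varnothing$ can be deleted. We use the fact, proved in Section 3.1, that the means $m_i$ of $P_n^{\rm MEM}$ minimize $\sum\gamma(m_i)$ under the moment constraint.

EXAMPLE 1 (Assumption (H4)). Let $P$ be Lebesgue measure on $[0,1]$, the $x_i$ distinct, $F$ standard exponential and $\mathscr C=[\frac12,\frac52]\times[2,3]$. Choose a subsequence $N=\{x_{i_j}\}$, with $i_j\ge2^j$, that accumulates only at $0$ and $1$ and for which the uniform law $\pi_n$ on $N\cap\{x_1,\dots,x_n\}$ has no limit. Put $\phi_2=2$ on $N$ and $\phi_2=1_{[1/2,1]}$ elsewhere.

Then $v^*=(0,\frac34)$, $f^*=1+3\cdot1_{[1/2,1]}$ a.s., and $\mathscr R=\{0\}$. For large $n$, however, the MEM means are $m_i=(1-t_n\phi_2(x_i))^{-1}$, where $t_n<\frac12$ makes the second moment equal to $2$. It follows that $t_n\to\frac12$ and

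$$\hat\nu_n^{\rm MEM}-\tfrac12\pi_n\longrightarrow(1+1_{[1/2,1]})P.$$

So the estimator has no limit, and its accumulation points do not have density $f^*$. Their $J_F$-value is $1-\frac12\log2$, whereas $-H(v^*)=\frac32-\log2$. The conclusions of all three theorems fail.

EXAMPLE 2 (boundedness). In Example 1, let $F$ be Poisson with mean $1$, so that $\alpha=\infty$, and redefine $\phi_2(x_{i_j})=i_{j+1}$. The constraint can be met with $m_i=1$ off $N$ and $m_i\in[0,2]$ on $N$. Thus the minimum of $\sum\gamma(m_i)$ is $O(\log n)$. Since $\gamma$ is convex and vanishes only at $1$, this forces $\hat\nu_n^{\rm MEM}\to P$. But $P\notin\mathscr S(\mathscr C)$.

EXAMPLE 3 (interior). Let $U=\{0,1\}$, $x_i=i\bmod2$, $\phi=(1,x)$ and $\mathscr C=\{y\in\mathbb R_+^2:y_1+y_2=\frac32\}$. Let $F$ be the equal mixture of $\delta_1$ and the exponential law with mean $3$. Then $\mathscr R=\{0\}$. For even $n$, the event $\mathscr E_n$ has positive probability and a.s. forces every $Z_i=1$, so $\hat\nu_n^{\rm bay}=P$. The MEM limit minimizes $\gamma(f(0))+\gamma(f(1))$ subject to $f(0)+2f(1)=3$. It differs from $P$, because $F$ has mean $2$ and so $\gamma'(1)\ne0$.

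## 3. Proofs.

### 3.1. *Standard facts.*

Under (H1), $\psi$ is smooth, increasing and strictly convex on $(-\infty,\alpha)$, and tends to $\infty$ at $\alpha$. Its derivative maps $(-\infty,\alpha)$ onto $(0,\infty)$. The function $\gamma$ is nonnegative, convex and lower semicontinuous, and it is finite and continuous on $(0,\infty)$. For $t<\alpha$, Young's inequality $\gamma(m)+\psi(t)\ge mt$ is an equality exactly when $m=\psi'(t)$. In that case the law $F_m(dz):=e^{tz-\psi(t)}F(dz)$ has mean $m$ and variance $\psi''(t)$, and $K(F_m,F)=\gamma(m)$. The last identity also holds for $F_0:=\delta_0$.

We use the following form of weak convergence. If $\mu_n\to\mu$ in $\mathscr M_+(U)$ and $h$ is bounded, Borel and $\mu$-a.e. continuous, then $\int h\,d\mu_n\to\int h\,d\mu$.

For probabilities $R,Q$ and an $R$-integrable variable $X$, Jensen's inequality gives

$$E_RX\le K(R,Q)+\log E_Qe^X.\tag{3.1}$$

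If $R$ is a law on $\mathbb R_+^n$ with finite means $m_i$, the choice $X=\sum t_iZ_i$ yields

$$\sum_{i=1}^n\big(t_im_i-\psi(t_i)\big)\le K(R,F^{\otimes n})\qquad(t_i<\alpha).\tag{3.2}$$

Hence $K(R,F^{\otimes n})\ge\sum\gamma(m_i)$, with equality for $R=\bigotimes F_{m_i}$. The admissible mean vectors form a compact set, because $\phi_1=1$. So $P_n^{\rm MEM}$ exists as soon as some admissible law has finite information. It is unique because $K(\cdot,F^{\otimes n})$ is strictly convex.

Let $\mathscr G:=\{f\in C(U):f>0\}$. For $f\in\mathscr G$, the law $R_n^f:=\bigotimes_{i\le n}F_{f(x_i)}$ satisfies

$$\mu_{R_n^f}=fP_n,\qquad \frac1nK(R_n^f,F^{\otimes n})=\int\gamma(f)\,dP_n.\tag{3.3}$$

### 3.2. *The multiplier.*

For $f\in C(U)$, write $Af:=\int f\phi\,dP$ and $A_nf:=\int f\phi\,dP_n$, so that $A_nf\to Af$. By (H2), no nonzero vector is orthogonal to the range of $A$. Thus $A$ has a linear right inverse $B:\mathbb R^k\to C(U)$. Since $A(f+Bz)=Af+z$, the convex cone $A(\mathscr G)$ is open.

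This cone meets $\mathscr C$, because it contains the point $\Phi(gP)$ given by (H3). Otherwise, some $w\ne0$ would satisfy $\langle w,\Phi(gP)\rangle\le0\le\langle w,Af\rangle$ for all $f\in\mathscr G$. The second inequality gives $\langle w,\phi\rangle\ge0$ a.s. The first then gives $\langle w,\phi\rangle=0$ a.s., contrary to (H2). Therefore

$$\kappa:=\inf\{\Gamma(f):f\in\mathscr G,\ Af\in\mathscr C\}<\infty.$$

LEMMA 3.1. *Under (H1)–(H3), $H$ has a unique minimizer $v^*$, and $H(v^*)=-\kappa$.*

PROOF. For $w\in\mathbb R^k$ and $f\in\mathscr G$ with $Af\in\mathscr C$, Young's inequality gives $\Gamma(f)+H(w)\ge\langle w,Af\rangle-s(w)\ge0$. So $H\ge-\kappa$.

The function $p(z):=\inf\{\Gamma(f):f\in\mathscr G,\ Af\in\mathscr C+z\}$ is convex and nonnegative. It is finite near $0$, since $A(\mathscr G)$ is open and meets $\mathscr C$. It therefore has a subgradient $v^*$ at $0$. For $f\in\mathscr G$ and $y\in\mathscr C$,

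$$\Gamma(f)\ge p(Af-y)\ge\kappa+\langle v^*,Af-y\rangle.$$

With $u=\langle v^*,\phi\rangle$, this says that

$$\int\big(uf-\gamma(f)\big)\,dP\le s(v^*)-\kappa.\tag{3.4}$$

By dominated convergence, (3.4) extends to Borel functions with values in a compact subinterval of $(0,\infty)$, since these are a.s. limits of continuous functions with values in the same interval. Take $f=\psi'(u\wedge a)$ with $a<\alpha$. Then

$$uf-\gamma(f)\ge(u\wedge a)f-\gamma(f)=\psi(u\wedge a).$$

Letting $a\uparrow\alpha$, monotone convergence gives $H(v^*)\le-\kappa$. The minimizer is unique because, by (H2), $H$ is strictly convex on its domain. □

### 3.3. *Identification of the limits.*

From now on (H4) is in force. Since $H(v^*)$ is finite, $u<\alpha$ a.s. As $P$ has full support, $u\le\alpha$ at every continuity point of $\phi$. At the other points, $u<\alpha$ by (H4). Thus $u\le\alpha$ everywhere, $P(\Omega)=0$, and $\phi$ is continuous at each point of $\Omega$.

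By continuity or by (H4), each point of $U\setminus\Omega$ has a neighborhood on which $\sup u<\alpha$. So $U\setminus\Omega$ is open, and $\sup u<\alpha$ on each of its compact subsets.

LEMMA 3.2. *Let $R_n$ be admissible laws with $\limsup n^{-1}K(R_n,F^{\otimes n})\le\kappa$. Then the measures $\mu_n:=\mu_{R_n}$ form a relatively compact sequence whose accumulation points lie in $\mathscr S^*$.*

PROOF. The masses $\mu_n(U)$ are bounded because $\phi_1=1$, which gives relative compactness. Pass to a subsequence along which $\mu_n\to\mu$.

Let $b\in C(U)$ have compact support in $U\setminus\Omega$. For $|t|$ small and any $\varepsilon>0$, the function $h:=u+tb-\varepsilon$ is bounded and $P$-a.s. continuous, and $\sup h<\alpha$. Inequality (3.2) with $t_i=h(x_i)$ reads

$$\int h\,d\mu_n\le\frac1nK(R_n,F^{\otimes n})+\int\psi(h)\,dP_n.$$

Let $n\to\infty$, bound $\psi(h)$ by $\psi(u+tb)$, and let $\varepsilon\to0$. Since $\kappa=s(v^*)-\int\psi(u)\,dP$ by Lemma 3.1, we obtain

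$$\limsup_n\Big(\int u\,d\mu_n-s(v^*)\Big)+t\int b\,d\mu\le\int\big(\psi(u+tb)-\psi(u)\big)\,dP.\tag{3.5}$$

Admissibility gives $\int u\,d\mu_n\ge s(v^*)$. So the case $t=0$ shows that $\int u\,d\mu_n\to s(v^*)$, and the first term of (3.5) vanishes. Divide by $t$ and let $t\to0$ from each side. This gives

$$\int b\,d\mu=\int bf^*\,dP.$$

Hence $\mu$ and $f^*P$ agree on the open set $U\setminus\Omega$. That is, $\mu=f^*P+\sigma$, where $\sigma$ is the restriction of $\mu$ to $\Omega$.

In particular, $\phi$ is $\mu$-a.e. continuous, so $\Phi\mu_n\to\Phi\mu$. Therefore $\Phi\mu\in\mathscr C$ and $\langle v^*,\Phi\mu\rangle=s(v^*)$. □

### 3.4. *Proof of Theorem 2.1.*

The assertions on $v^*$ and $u$ are proved above. Fix $f\in\mathscr G$ with $Af\in\mathscr C$. The $k\times k$ matrices $A_nB$ converge to the identity, so for large $n$ we may set

$$f_n:=f+B(A_nB)^{-1}(Af-A_nf).$$

Then $A_nf_n=Af\in\mathscr C$ and $f_n\to f$ uniformly. By (3.3), $R_n^{f_n}$ is admissible for large $n$, and $n^{-1}K(R_n^{f_n},F^{\otimes n})\to\Gamma(f)$. So $P_n^{\rm MEM}$ exists for large $n$. Taking the infimum over $f$ gives

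$$\limsup_n n^{-1}K(P_n^{\rm MEM},F^{\otimes n})\le\kappa,$$

and Lemma 3.2 applies. □

### 3.5. *Proof of Theorem 2.2.*

Let $\mu\in\mathscr S(\mathscr C)$ have Lebesgue decomposition $gP+\sigma$. Since $\kappa=-H(v^*)$,

$$J_F(\mu)-\kappa=\int\big(\gamma(g)+\psi(u)-gu\big)\,dP+\int(\alpha-u)\,d\sigma+\big(\langle v^*,\Phi\mu\rangle-s(v^*)\big).\tag{3.6}$$

The three terms are nonnegative, and they all vanish exactly when $\mu\in\mathscr S^*$. This set is nonempty by Theorem 2.1. So the minimum of $J_F$ on $\mathscr S(\mathscr C)$ is $\kappa$, and the set of minimizers is $\mathscr S^*$.

The infimum over continuous $f$ is at least $\kappa$ because $\Gamma(f)=J_F(fP)$. It is at most $\kappa$ by the definition of $\kappa$. □

### 3.6. *Proof of Theorem 2.3.*

STEP 1. The open set $A(\mathscr G)$ meets the convex set $\mathscr C$, so it meets $\operatorname{int}\mathscr C$, say at $Af_0$ with $f_0\in\mathscr G$. If $f\in\mathscr G$ and $Af\in\mathscr C$, then $f_\theta:=(1-\theta)f+\theta f_0$ satisfies $Af_\theta\in\operatorname{int}\mathscr C$ for $0<\theta\le1$. Also $\Gamma(f_\theta)\to\Gamma(f)$ as $\theta\to0$. Hence

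$$\kappa=\inf\{\Gamma(f):f\in\mathscr G,\ Af\in\operatorname{int}\mathscr C\}.$$

STEP 2. Fix $f\in\mathscr G$ with $Af\in\operatorname{int}\mathscr C$. Under $R_n^f$, the $Z_i$ are independent with uniformly bounded variances. So $\Phi\nu_n$ has mean $A_nf\to Af$ and covariance $O(1/n)$, and Chebyshev's inequality gives $R_n^f(\mathscr E_n)\to1$. Since $R_n^f\ll F^{\otimes n}$, the number $\lambda_n:=-\log F^{\otimes n}(\mathscr E_n)$ is finite for large $n$.

Apply (3.1) to $X=\lambda_n1_{\mathscr E_n}$, for which $E_{F^{\otimes n}}e^X\le2$. By (3.3),

$$\lambda_n\,R_n^f(\mathscr E_n)\le n\int\gamma(f)\,dP_n+\log2.$$

Thus $\limsup\lambda_n/n\le\Gamma(f)$, and Step 1 gives $\limsup\lambda_n/n\le\kappa$.

STEP 3. The posterior $F^{\otimes n}(\cdot\mid\mathscr E_n)$ is admissible, because $\mathscr E_n$ is bounded and $\mathscr C$ is closed and convex. Its Kullback information with respect to $F^{\otimes n}$ is exactly $\lambda_n$. By Lemma 3.2, $(\hat\nu_n^{\rm bay})$ is relatively compact and its accumulation points lie in $\mathscr S^*$.

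Finally, $\mathscr S^*$ is a nonempty subset of $f^*P+\mathscr R$, so it is a singleton whenever $\mathscr R$ has at most one element. When $\mathscr S^*$ is a singleton, both estimators converge to its element. □

## REFERENCES

BALDI, P. (1988). Large deviations and stochastic homogenization. *Ann. Mat. Pura Appl.* **151** 161–177.

BORWEIN, J. M. and LEWIS, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.* **3** 248–267.

CSISZÁR, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

CSISZÁR, I., GAMBOA, F. and GASSIAT, E. (1999). MEM pixel correlated solutions for generalized moment and interpolation problems. *IEEE Trans. Inform. Theory* **45** 2253–2270.

CSISZÁR, I. and MATÚŠ, F. (2012). Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. *Kybernetika* **48** 637–689.

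DONSKER, M. D. and VARADHAN, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28** 1–47.

GAMBOA, F. and GASSIAT, E. (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Statist.* **25** 328–350.

GOZLAN, N. (2005). Conditional principles for random weighted measures. *ESAIM Probab. Stat.* **9** 283–306.

LÉONARD, C. (2010). Entropic projections and dominating points. *ESAIM Probab. Stat.* **14** 343–381.

LOUBES, J.-M. and ROCHET, P. (2009). Regularization with approximated $L^2$ maximum entropy method. arXiv:0906.0562.

NAJIM, J. (2002). A Cramér type theorem for weighted random variables. *Electron. J. Probab.* **7**, no. 4, 1–32.

ROCKAFELLAR, R. T. (1970). *Convex Analysis.* Princeton Univ. Press.

ROCKAFELLAR, R. T. (1971). Integrals which are convex functionals II. *Pacific J. Math.* **39** 439–469.
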